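# A Short Proof that Revising Defeasible Logic Preferences is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governatori, Olivieri, Scannapieco and Cristani proved that it is NP-complete to decide whether the status of a literal in a propositional defeasible theory can be changed by replacing its superiority relation, with facts and rules held fixed.

We give a simpler proof. The superiority relation is read directly as a partial truth assignment, and rules that meet no opposition evaluate a formula under it. The only outside result used is the NP-hardness of satisfiability.

The same argument shows that contraction, revision and expansion are each NP-complete, even for theories with no facts, only defeasible rules, and an empty initial superiority relation.

## 1 Introduction

Defeasible Logic settles conflicts between rules by means of an acyclic superiority relation. A party to a legal dispute usually cannot alter the facts or the norms, but may contest which norm takes precedence. This led Governatori, Olivieri, Scannapieco and Cristani to ask when a new superiority relation can change the status of a given literal. They showed that the problem is NP-complete for finite propositional theories [1, Theorem 16].

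Their reduction from 3-SAT places conflicts at two levels, between opposite literals and at every clause. To analyse it, they classify literals as tautological or refutable, and connect these notions through a theorem on decisive theories taken from [2]. They then recover a truth assignment from the provable literals, which relies on the consistency of the logic.

This paper proves the theorem without those steps. We keep one conflict for each variable and remove the conflicts at the clauses. Apart from at most one conflict at the goal, what remains is a conjunction of disjunctions, which can be evaluated by inspection. The truth assignment comes from the superiority relation itself, and it is consistent because that relation has no cycle of length two. The argument also gives hardness for each of the three canonical changes distinguished in [1], whereas the reduction there treats the passage from a proved literal to a refuted one.

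Section 2 recalls the logic and the one elementary lemma that we need. Section 3 proves the theorem and draws some consequences. Section 4 discusses earlier work, and Section 5 concludes.

## 2 Defeasible Logic

We use the standard propositional logic of [3]. A *defeasible theory* $D=(F,R,>)$ has a finite set $F$ of literals (the facts), a finite set $R$ of rules, and an acyclic relation $>$ on $R$. A rule $r$ has a finite set $A(r)$ of antecedent literals and one head literal. It is strict, defeasible (written $\Rightarrow$), or a defeater.

We write ${\sim}q$ for the complement of $q$ and $R[q]$ for the rules with head $q$. Among these, $R_s[q]$ are the strict ones and $R_{sd}[q]$ the strict or defeasible ones.

A *conclusion* is one of $+\Delta q$, $-\Delta q$, $+\partial q$, $-\partial q$, where $q$ is a literal over the atoms of the problem instance. Let $X$ be a set of conclusions. A rule $r$ is *applicable* if $+\partial a\in X$ for all $a\in A(r)$, and *discarded* if $-\partial a\in X$ for some $a\in A(r)$. Each conclusion has a proof condition relative to $X$.

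- $+\Delta q$: either $q\in F$, or some $r\in R_s[q]$ has $+\Delta a\in X$ for all $a\in A(r)$.
- $-\Delta q$: $q\notin F$, and every $r\in R_s[q]$ has $-\Delta a\in X$ for some $a\in A(r)$.
- $+\partial q$: either $+\Delta q\in X$, or all of the following hold:
  - $-\Delta{\sim}q\in X$;
  - some rule in $R_{sd}[q]$ is applicable;
  - every $v\in R[{\sim}q]$ is discarded, or satisfies $u>v$ for some applicable $u\in R_{sd}[q]$.
- $-\partial q$: $-\Delta q\in X$, and at least one of the following holds:
  - $+\Delta{\sim}q\in X$;
  - every rule in $R_{sd}[q]$ is discarded;
  - for some applicable $v\in R[{\sim}q]$, every $u\in R_{sd}[q]$ is discarded or satisfies $u\not>v$.

(In [1] the first clause for $-\partial q$ is printed as $+\Delta q\notin X$. We follow [3], in keeping with the principle of strong negation adopted in [1]. The difference has no effect on the theories built below.)

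A *derivation* is a finite sequence of conclusions, each meeting its condition when $X$ is the set of earlier lines. Let $E$ be the set of conclusions that occur in derivations. We write $D\vdash+\partial q$ for $+\partial q\in E$, and similarly for the other tags. The following fact is standard.

**Lemma 1.** *The set $E$ is computable in polynomial time, and a conclusion belongs to $E$ iff its condition holds for $X=E$.*

*Proof.* Each condition can be tested in polynomial time and remains true when $X$ grows. Start with $X=\emptyset$, and add new conclusions whose conditions hold, one at a time, until none is left. There are only eight conclusions per atom, so this takes polynomial time.

In order of insertion, the final $X$ is a derivation. By induction on lines, it contains every derivation. Hence it equals $E$. Its members still meet their conditions, and no other conclusion does, since the process has stopped. ∎

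From now on, "applicable" and "discarded" refer to $X=E$. We call $q$ *proved* if $+\partial q\in E$ and *refuted* if $-\partial q\in E$.

Suppose that there are no facts and all rules are defeasible. Then $E$ contains every $-\Delta q$ and no $+\Delta q$. For unopposed literals, and for conflicts between just two rules, Lemma 1 reads as follows.

**(U)** If $R[q]$ or $R[{\sim}q]$ is empty, then

- $q$ is proved iff some rule for $q$ is applicable;
- $q$ is refuted iff every rule for $q$ is discarded.

**(C)** If $R[q]=\{u\}$ and $R[{\sim}q]=\{v\}$, then

- $q$ is proved iff $u$ is applicable, and either $v$ is discarded or $u>v$;
- $q$ is refuted iff either $u$ is discarded, or $v$ is applicable and $u\not>v$.

## 3 Changing the superiority relation

We first fix the decision problems. The first is the general problem of [1], and the others are its three canonical cases.

**Definition 2.** *Given a theory $D=(F,R,>)$ and a literal $q$, each problem below asks whether there is a theory $D'=(F,R,>')$ with the stated property.*

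1. **Status change:** *$D$ and $D'$ disagree on whether $q$ is proved, or on whether it is refuted.*
2. **Contraction:** *$D\vdash+\partial q$ and $D'\vdash-\partial q$.*
3. **Revision:** *$D\vdash+\partial q$ and $D'\vdash+\partial{\sim}q$.*
4. **Expansion:** *$D\vdash-\partial q$, $D\vdash-\partial{\sim}q$ and $D'\vdash+\partial q$.*

### 3.1 NP-Completeness

We reduce from satisfiability of formulae in conjunctive normal form, which is NP-complete [4]. Clauses are regarded as non-empty sets of literals.

**Definition 3.** *Let $\Gamma=C_1\wedge\dots\wedge C_m$ with $m\ge1$, and let $L$ consist of the variables of $\Gamma$ and their negations. With new atoms $c_1,\dots,c_m,p$, the set $R_\Gamma$ consists of the rules*

$$
\begin{array}{rll}
r_l: & \Rightarrow l & (l\in L),\\
r_{i,l}: & l\Rightarrow c_i & (1\le i\le m,\ l\in C_i),\\
s: & c_1,\dots,c_m\Rightarrow p. &
\end{array}
$$

*The set $R_\Gamma^{+}$ has the one further rule $t:\ \Rightarrow\neg p$.*

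Both sets are computable from $\Gamma$ in polynomial time. We can now prove the main result.

**Theorem 4.** *Status change, contraction, revision and expansion are NP-complete. They remain so for theories with no facts, only defeasible rules, and an empty initial superiority relation.*

*Proof.* For membership in NP, guess $>'$, check that it is acyclic, and compute the conclusions of $D$ and $D'$ by Lemma 1.

For hardness, let $R$ be $R_\Gamma$ or $R_\Gamma^{+}$, and consider any theory $(\emptyset,R,>)$. Put

$$T=\{\,l\in L : r_l>r_{{\sim}l}\,\}.$$

Call $>$ *good* if $T$ meets every clause, and *bad* otherwise.

A rule without antecedents is applicable and not discarded. So by (C), a literal $l\in L$ is proved iff $l\in T$, and refuted iff $l\notin T$. By (U), $c_i$ is proved iff $T$ meets $C_i$, and refuted iff it does not. Therefore

$$s\text{ is applicable iff }>\text{ is good, and discarded iff }>\text{ is bad.}\tag{$*$}$$

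Now apply (U) in $R_\Gamma$, and (C) in $R_\Gamma^{+}$, noting that $s>t$ excludes $t>s$. The defeasible conclusions about $p$ and $\neg p$ are exactly these:

| Rules | $>$ is bad | $>$ is good, and $s>t$ if $t$ is present |
|---|---|---|
| $R_\Gamma$ | $-\partial p,\ -\partial\neg p$ | $+\partial p,\ -\partial\neg p$ |
| $R_\Gamma^{+}$ | $-\partial p,\ +\partial\neg p$ | $+\partial p,\ -\partial\neg p$ |

Take $D=(\emptyset,R,\emptyset)$ as the initial theory. The empty relation is bad, so $D$ lies in the left column.

- *If $\Gamma$ is unsatisfiable, no relation leaves the left column.* By acyclicity, $T$ contains no complementary pair, so some assignment makes all of $T$ true. If $T$ met every clause, that assignment would satisfy $\Gamma$.
- *If an assignment $I$ satisfies $\Gamma$, some relation reaches the right column.* Take the pairs $(r_l,r_{{\sim}l})$ with $I\models l$, together with $(s,t)$ if $t$ is present. No two pairs share a rule, so the relation is acyclic. It is good because $T$ is the set of literals true in $I$.

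Thus $\Gamma$ is satisfiable iff $(D,p)$ is a positive instance of expansion for $R=R_\Gamma$. Likewise, $\Gamma$ is satisfiable iff $(D,\neg p)$ is a positive instance of contraction, of revision, or of status change for $R=R_\Gamma^{+}$. ∎

### 3.2 Consequences

The proof also covers the formulation in [1] that mentions no initial relation. Over $R_\Gamma^{+}$, the literal $\neg p$ is refuted under some relation iff $\Gamma$ is satisfiable, and proved under every relation iff $\Gamma$ is unsatisfiable.

Theorem 4 places no bound on the number of antecedents, and our rule $s$ has $m$ of them. The rules in the reduction of [1] have at most one. The next corollary shows that this extra information can be recovered.

**Corollary 5.** *All four problems remain NP-complete when every rule has at most two antecedents. Status change and contraction remain NP-complete when every rule has at most one.*

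*Proof.* For the first claim, take new atoms $d_i$ and replace $s$ by

$$c_1\Rightarrow d_1,\qquad d_{i-1},c_i\Rightarrow d_i\quad(2\le i\le m),\qquad s:\ d_m\Rightarrow p.$$

By (U) and induction, $d_i$ is proved iff $T$ meets each of $C_1,\dots,C_i$, and refuted iff it does not. So $(*)$ still holds, and the rest of the proof is unchanged.

For the second claim we borrow from [1] the idea of a conflict at each clause. Take new atoms $e_i$, and in $R_\Gamma$ replace $s$ by

$$u_i:\ \Rightarrow e_i,\qquad v_i:\ c_i\Rightarrow\neg e_i,\qquad e_i\Rightarrow p\qquad(1\le i\le m).$$

Under a bad relation, some $v_i$ is discarded and not applicable. By (C), that $e_i$ is proved and not refuted, and by (U) the same is true of $p$. This covers the empty relation, and every relation if $\Gamma$ is unsatisfiable.

Under the relation built from a satisfying assignment, every $v_i$ is applicable and $u_i\not>v_i$. So every $e_i$ is refuted, and hence so is $p$. ∎

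The hardness of expansion may seem at odds with Proposition 9 of [1]. It asserts that, in a consistent theory, a $\partial$-reachable literal obtainable by forward chaining is proved under some superiority relation. That proposition is not used for NP-completeness in [1], and it fails as stated.

*Example 1.* In the terminology of [1], $a$ *depends on* $b$ if $a=b$ or every rule for $a$ has an antecedent that depends on $b$. A literal is *$\partial$-unreachable* if each rule for it has antecedents depending on complementary literals, or has a $\partial$-unreachable antecedent. Consider $R_\Gamma$ for

$$\Gamma=(x\vee y)\wedge(x\vee\neg y)\wedge(\neg x\vee y)\wedge(\neg x\vee\neg y).$$

Each $l\in L$ depends only on itself, since $r_l$ has no antecedents. Each $c_i$ also depends only on itself, since its two rules have different antecedents. Hence the literals of $L$, the $c_i$ and $p$ are all $\partial$-reachable, and forward chaining yields $p$. But $\Gamma$ is unsatisfiable, so no superiority relation proves $p$.

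## 4 Related Work

The NP-completeness theorem is due to Governatori, Olivieri, Scannapieco and Cristani [1], who returned to it in [5,6]. We know of no other proof. Our comparison is with the argument in [1], the only one of the three papers whose full text we have consulted.

Two ingredients of Definition 3 come from [1]: opposite rules without antecedents, and rules leading from a literal to the atom of its clause. Collecting the clause atoms in a single rule is a standard device, familiar from hardness proofs for Horn abduction [7,8]. The simplification comes from combining these ingredients so that every conflict involves exactly two rules. The two cases (U) and (C) then determine every literal of interest. This removes the need for the decisiveness theorem of [2], for the consistency theorem [3, Proposition 3], and for reasoning about teams of conflicting rules.

For membership in NP, [1] cites Maher's linear-time algorithm [9]. A polynomial bound suffices, and Lemma 1 is the usual naive way to obtain one.

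Neighbouring problems have also been studied. Choosing which rules to play in a defeasible dialogue game is NP-complete [10], as is deciding whether some ordering of values makes an argument acceptable in value-based argumentation [11]. Zaninotto, Yun, Oren and Vesic [12] prescribe an entire labelling of an abstract argumentation framework rather than one conclusion. They find that the existence of suitable preferences is then decidable in polynomial time in most of the cases they consider.

## 5 Conclusions and further work

We have reproved the NP-completeness of preference revision in propositional Defeasible Logic directly from the proof conditions. The hardness has a simple source: ordering two opposite rules chooses a truth value, and unopposed rules can check that the choices satisfy a formula. One further rule turns this test for expansion into a test for contraction and revision.

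Example 1 shows that forward chaining and $\partial$-reachability together do not guarantee a successful expansion. By Theorem 4, no polynomial-time criterion characterises success in general unless P = NP. It would be useful to identify classes of theories, natural in legal applications, that do admit such a criterion.
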